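\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}

\title{The extremal shapes on the lower boundary of the
$(d,\lambda_1,A)$ Blaschke--Santal\'o diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the planar convex sets that minimize the first Dirichlet eigenvalue $\lambda_1$ for given area $A$ and diameter $d$. For every value of the diameter the minimizer is unique. Unless it is the disk, it is bounded by four segments and two analytic arcs, and it is characterized by an overdetermined boundary value problem. It is never the 2-cap body suggested by numerical simulations. We deduce that the lower boundary of the $(d,\lambda_1,A)$ diagram is a $C^1$ curve along which the extremal shape varies continuously, and we find its sharp asymptotics at both ends. The main ingredient is a general uniqueness theorem for the minimization of $\lambda_1$ among convex sets of given area that contain an obstacle with two axes of symmetry. This theorem fails for centrally symmetric obstacles.
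\end{abstract}

\section{Introduction}

The inequalities between three homogeneous shape functionals are encoded in one planar set, their Blaschke--Santal\'o diagram, and the sharp ones correspond to its boundary. For geometric functionals the extremal shapes can often be found explicitly, see for example \cite{DHP}. When an eigenvalue of the Laplacian is involved, the available theorems are mostly qualitative, and the extremal shapes are known through numerical experiments \cite{AF,F,FL}. In this paper we identify the extremal shapes along an entire boundary curve of such a diagram.

Let $\K$ be the class of nonempty bounded open convex subsets of $\R^2$. We write $A$ for the area, $d$ for the diameter and $\lambda_1$ for the first Dirichlet eigenvalue of the Laplacian. Ftouhi \cite{F} introduced the diagram
$$\D:=\{(d(\Om),\lambda_1(\Om))\ |\ \Om\in\K,\ A(\Om)=1\}.$$
Its lower boundary is the graph of the function
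\begin{equation}\label{prob:diam}
f(\delta):=\min\{\lambda_1(\Om)\ |\ \Om\in\K,\ A(\Om)=1,\ d(\Om)=\delta\},\qquad \delta\ge\delta_0:=2/\sqrt\pi .
\end{equation}
He proved that $f$ is continuous and strictly increasing \cite[Theorem 3]{F}, a result that we use below. He also proved that minimizers have two orthogonal axes of symmetry and are $C^1$ except possibly at two points \cite[Theorem 8]{F}.

The simulations in \cite[Section 4.3]{F} suggest that the minimizers are the symmetric \emph{2-cap bodies}, the convex hulls of a disk and two opposite points. These bodies maximize the inradius under the same constraints, see \cite{DHP}. The simulations also indicate that on the upper boundary of $\D$ the extremal shape jumps at a certain diameter, where it is not unique. Our first two theorems identify the minimizers and rule out such a jump on the lower boundary.

\begin{theorem}\label{th:shape}
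For every $\delta>\delta_0$, problem \eqref{prob:diam} has exactly one solution $\Om_\delta$ up to rigid motions. It can be placed so that it is symmetric in both coordinate axes and the points $T^\pm=(\pm\delta/2,0)$ are the ends of a diameter. Moreover:
\begin{enumerate}
\item Its boundary consists of four segments, two issuing from each of $T^\pm$, and two strictly convex arcs that meet the segments tangentially. The open arcs are real analytic and contain no arc of circle. In particular, $\Om_\delta$ is not a 2-cap body.
\item A suitably normalized first eigenfunction $u$ satisfies $|\nabla u|=1$ on the two arcs. On each segment $S$, parametrized by the distance $s$ to its endpoint $T^\pm$, the function $|\nabla u|-1$ changes sign once, from negative to positive, and
$$\int_S(|\nabla u|^2-1)\,s\,ds=0.$$
\item Conversely, let $\Om\in\K$ have unit area, be symmetric in both axes, and be bounded by four segments issuing from $T^\pm$ and two strictly convex arcs. If $\Om$ satisfies the second assertion, then $\Om=\Om_\delta$.
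\end{enumerate}
\end{theorem}

We denote by $\Om_{\delta_0}$ the centered disk of unit area, by $j$ the first positive zero of the Bessel function $J_0$, and by $\kappa=1.018\ldots$ the lowest eigenvalue of $-\frac{d^2}{dx^2}+|x|$ on $\R$.

\begin{theorem}\label{th:curve}
The map $\delta\mapsto\Om_\delta$ is continuous for the Hausdorff distance, and $f\in C^1([\delta_0,+\infty))$. If $v_\delta$ is the $L^2$-normalized first eigenfunction of $\Om_\delta$, then
\begin{equation}\label{eq:fprime}
f'(\delta)=\frac2\delta\int_{\Om_\delta}\big((\partial_yv_\delta)^2-(\partial_xv_\delta)^2\big).
\end{equation}
Moreover, as $\eps\to0^+$,
\begin{equation}\label{eq:disk}
f\big(\delta_0(1+\eps)\big)=\pi j^2\Big(1+(4+o(1))\frac{\eps^2}{\log(1/\eps)}\Big),
\end{equation}
and there is a constant $C$ such that, for all $\delta\ge\delta_0$,
\begin{equation}\label{eq:infty}
0\le f(\delta)-\frac{\pi^2}{4}\delta^2-\kappa\,\pi^{4/3}\delta^{2/3}\le C\delta^{-2/3}.
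\end{equation}
\end{theorem}

The uniqueness statement is a special case of a result on obstacles. Given a nonempty compact convex set $K\subset\R^2$, possibly a segment, and $m>A(K)$, consider
\begin{equation}\label{prob:obst}
\min\{\lambda_1(\Om)\ |\ \Om\in\K,\ K\subset\overline\Om,\ A(\Om)=m\}.
\end{equation}

\begin{theorem}\label{th:obst}
If $K$ has at least two axes of symmetry, then for every $m>A(K)$ problem \eqref{prob:obst} has exactly one solution up to translations. This conclusion fails for some parallelograms $K$ and some values of $m$.
\end{theorem}

Some comments on these results are in order.
\begin{itemize}
\item If the area is replaced by the perimeter, which is linear under Minkowski addition, uniqueness follows from the Brunn--Minkowski inequality for $\lambda_1$ (compare \cite{BP}). This does not work for \eqref{prob:obst}, because Minkowski averages increase the area. Nor can the convexity constraint be dropped: Bucur, Buttazzo and Velichkov \cite{BBV} showed that without it the optimal set around a convex obstacle may be nonconvex.

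\item By \eqref{eq:disk} and \eqref{eq:infty}, there is $c>0$ such that every $\Om\in\K$ other than a disk satisfies
$$A(\Om)\lambda_1(\Om)-\pi j^2\ge c\,\frac{\eps^2}{\log(2+1/\eps)},\qquad \eps:=\frac{d(\Om)}{\delta_0\sqrt{A(\Om)}}-1,$$
and this is optimal for all $\eps$ up to the value of $c$. For small $\eps$, the estimate of Melas \cite{M} gives $\eps^4$. The sharp estimate by the Fraenkel asymmetry \cite{BDV} cannot give more than $\eps^3$, since this asymmetry is of order $\eps^{3/2}$ for 2-cap bodies. For the analogous diagram of the Cheeger constant, Fattah \cite{Fa} recently proved that the lower boundary has a horizontal tangent at the ball.

\item To prove Theorem \ref{th:obst}, we compare the eigenfunctions $u_1,u_2$ of two solutions. We show that each component of $\{u_1\ne u_2\}$ meets every axis of symmetry, which is topologically impossible if the solutions differ. We use the convexity of the Dirichlet integral in level set coordinates, which underlies the classical theory of Steiner symmetrization \cite{PS}. On boundary segments only integral optimality conditions are available, and we combine them with the log-concavity of the eigenfunction \cite{BL}. A different comparison principle for two convex domains with the same eigenvalue appears in \cite{GM}.
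\end{itemize}

\textbf{Outline of the paper:} In Section \ref{s:obst} we prove Theorem \ref{th:obst}. In Section \ref{s:diag} we apply it to the diagram and prove Theorems \ref{th:shape} and \ref{th:curve}. The appendix contains the expansion of $\lambda_1$ near the disk that is needed for \eqref{eq:disk}.

\section{Proof of Theorem \ref{th:obst}}\label{s:obst}

\subsection{Some classical definitions and results}

Let $\Om\in\K$, with outer normal $\nu$. A \emph{side} of $\Om$ is a maximal nondegenerate closed segment of $\partial\Om$, and a \emph{corner} is a boundary point with several supporting lines. There are at most countably many sides. The boundary is the disjoint union of their relative interiors and of the set $E(\Om)$ of extreme points of $\overline\Om$.

First eigenfunctions are taken positive in $\Om$ and extended by zero. We use the following standard facts, see \cite{G,HP}.
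\begin{itemize}
\item A first eigenfunction $u$ is Lipschitz on $\R^2$, analytic and log-concave in $\Om$ \cite{BL}, and belongs to $H^2(\Om)$. The trace of $\nabla u$ is $-q\nu$, where $0\le q\in L^\infty(\partial\Om)$ and $q\not\equiv0$. This trace is the limit of $\nabla u$ along almost every line of any given direction.
\item If $\Phi_t=\mathrm{id}+tV+o(t)$ in $W^{1,\infty}$, then the derivatives of $A(\Phi_t(\Om))$ and $\lambda_1(\Phi_t(\Om))$ at $t=0$ are, respectively,
\begin{equation}\label{eq:hadamard}
\int_{\partial\Om}V\cdot\nu\,ds\qquad\text{and}\qquad-\|u\|_2^{-2}\int_{\partial\Om}q^2\,V\cdot\nu\,ds.
\end{equation}
\item On $\K$, $\lambda_1$ is strictly decreasing with respect to inclusion. It is continuous for the Hausdorff distance, and so is the $L^2$-normalized eigenfunction as an element of $H^1(\R^2)$.
\end{itemize}

\begin{lemma}\label{lem:q}
In the relative interior of a side, $q$ is positive, analytic, log-concave and nonconstant. At a corner, the essential limit of $q$ is $0$.
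\end{lemma}
\begin{proof}
The function $u$ extends analytically across an open side by odd reflection. There $q(z)=\lim_{t\to0^+}u(z-t\nu)/t$ is log-concave, and it is positive by Hopf's lemma. If $q$ were constant, uniqueness for the Cauchy problem and analyticity would make $u$ a function of the distance to the line of the side, throughout $\Om$. Then $u$ would be constant, hence zero, on every chord parallel to the side.

At a corner, take polar coordinates in which $\Om\subset\{|\theta|<\omega\}$ with $\omega<\pi/2$, and fix $1<\beta<\beta'<\min(2,\frac{\pi}{2\omega})$. The function $w=r^\beta\cos(\beta'\theta)$ is positive and satisfies $-\Delta w\ge c>0$ in $\Om$. Hence $u\le Cr^\beta$. At a boundary point $z$ with $|z|=r$, comparison in the half-disk of center $z$ and radius $r$ bounded by a supporting line gives $q(z)\le Cr^{\beta-1}$.
\end{proof}

\textit{\textbf{Level set coordinates:}} On each horizontal chord, $\log u$ is concave and analytic and tends to $-\infty$ at the ends. Thus $\partial_xu$ vanishes exactly once on the chord. In the region $\{\partial_xu<0\}$ the equation $u(x,y)=t$ defines a smooth function $x=X(y,t)$ on the connected open set
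$$U:=\{(y,t)\ |\ 0<t<\max_xu(x,y)\},$$
with $X_t=1/u_x<0$ and $X_y=-u_y/u_x$. The function
$$F(\alpha,\beta):=-\frac{1+\alpha^2}{\beta},\qquad\beta<0,$$
is strictly convex, since $F_{\alpha\alpha}>0$ and $\det D^2F=4\beta^{-4}$. A change of variables gives $\int_{\{u_x<0\}}|\nabla u|^2=\int_UF(\nabla X)$. By the chain rule,
\begin{equation}\label{eq:field}
\nabla F(\nabla X)=\big(2u_y,|\nabla u|^2\big)\big|_{(X(y,t),y)},\qquad
\operatorname{div}_{(y,t)}\nabla F(\nabla X)=2\Delta u=-2\lambda_1(\Om)\,t.
\end{equation}

\textit{\textbf{One-dimensional bounds:}} Write $\Om=\{h^-(x)<y<h^+(x)\}$ and $H=h^+-h^-$. Set $\phi_u(x):=\|u(x,\cdot)\|_2/\|u\|_2$. Poincar\'e's inequality on vertical chords gives
\begin{equation}\label{eq:low}
\lambda_1(\Om)\ge\int\Big(\phi_u'^2+\frac{\pi^2}{H^2}\phi_u^2\Big)dx.
\end{equation}
Conversely, let $\phi$ be Lipschitz with compact support in the projection of $\Om$, and $\int\phi^2=1$. The test function $\phi(x)\sqrt{2/H}\sin(\pi(y-h^-)/H)$ gives, with an absolute constant $C$,
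\begin{equation}\label{eq:up}
\lambda_1(\Om)\le\int\Big(\phi'^2+\frac{\pi^2+C|(h^+)'|^2+C|(h^-)'|^2}{H^2}\,\phi^2\Big)dx.
\end{equation}

Taking a horizontal diameter in \eqref{eq:low}, we get $\lambda_1\ge\pi^2d^2/(4A^2)$. Hence \eqref{prob:obst} has a solution, by Blaschke's selection theorem. By monotonicity, a solution is also optimal under the constraint $A(\Om)\le m$.

\subsection{A symmetry result}

Let $K$ have two distinct axes of symmetry. They meet at the circumcenter of $K$, which we take as the origin. If their angle is not a rational multiple of $\pi$, then $K$ is a disk or a point, and we choose two orthogonal axes instead. The two reflections then generate a finite group $G$, which contains a nontrivial rotation. Every $G$-orbit has barycenter $0$, so every $G$-invariant set in $\K$ contains $0$.

\begin{lemma}\label{lem:sym}
Every solution of \eqref{prob:obst} is a translate of a $G$-invariant solution.
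\end{lemma}
\begin{proof}
Let $\Om$ be a solution, and take $\{x=0\}$ to be one of the two axes. For $(y,t)\in U$, write $\{x\ |\ u(x,y)>t\}=(-X^-,X^+)$. The Steiner symmetral of $\Om$ is admissible. The symmetrized function $u^*$ has the same $L^2$ norm as $u$, and
$$\int|\nabla u^*|^2=2\int_UF\Big(\frac{\nabla X^++\nabla X^-}2\Big)\le\int_U\big(F(\nabla X^+)+F(\nabla X^-)\big)=\int|\nabla u|^2.$$
By optimality, equality holds. Thus $X^+-X^-$ is constant, and $\Om$ is symmetric in a line parallel to the axis. This line passes through the centroid $c$ of $\Om$.

The same holds for the other axis, so $\Om-c$ is $G$-invariant. Its closure contains $K-gc$ for all $g\in G$. Averaging over $G$, we see that it contains $K$.
\end{proof}

\subsection{Optimality conditions}

\begin{definition}
Let $\Om\in\K$ with $K\subset\overline\Om$, and let $u$ be a first eigenfunction of $\Om$. The pair $(\Om,u)$ is \emph{critical for $K$} if:
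\begin{enumerate}
\item[(C1)] $q\le1$ a.e. on $E(\Om)$, and $q=1$ a.e. on $E(\Om)\setminus K$;
\item[(C2)] $\int_S(1-q^2)\phi\,ds\ge0$ for every side $S$ and every concave $\phi\ge0$ on $S$;
\item[(C3)] $\int_S(1-q^2)\phi\,ds\le0$ for every side $S$ and every continuous convex $\phi\ge0$ on $S$ that vanishes on $S\cap K$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:crit}
If $\Om$ solves \eqref{prob:obst} and $0\in\Om$, then $(\Om,u)$ is critical for $K$ for a suitable normalization of $u$.
\end{lemma}
\begin{proof}
As in \cite{LNP}, we parametrize convex sets by their gauges. Let $\gamma$ be the gauge of $\Om$, and let $d\sigma=z\cdot\nu\,ds$ on $\partial\Om$. Let $\mathcal G$ be the set of gauges $\tilde\gamma$ of the sets $\tilde\Om\in\K$ that contain $0$ and whose closure contains $K$. The last condition means that $\tilde\gamma\le1$ on $K$, so $\mathcal G$ is convex.

\textit{Step 1: a multiplier.} For $\tilde\gamma\in\mathcal G$, the set with gauge $\gamma_t=(1-t)\gamma+t\tilde\gamma$ is the image of $\Om$ under $z\mapsto z\gamma(z)/\gamma_t(z)$. By \eqref{eq:hadamard} and optimality, the numbers
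$$a=\int_{\partial\Om}(1-\tilde\gamma)\,d\sigma,\qquad b=-\int_{\partial\Om}q^2(1-\tilde\gamma)\,d\sigma$$
cannot both be negative. The pairs $(a,b)$ form a convex set. By separation, there are $\mu_1,\mu_2\ge0$, not both zero, with $\mu_1a+\mu_2b\ge0$ on $\mathcal G$.

The choice $\tilde\Om=2\Om$ shows that $\mu_1>0$. Since some extreme point of $\overline\Om$ is not in $K$, the interior of the convex hull of $K\cup\frac12\Om$ is a proper subset of $\Om$, and this choice shows that $\mu_2>0$. After multiplying $u$ by a constant, we obtain
\begin{equation}\label{eq:vi}
\int_{\partial\Om}(1-q^2)(1-\tilde\gamma)\,d\sigma\ge0\qquad\text{for all }\tilde\gamma\in\mathcal G.
\end{equation}

\textit{Step 2: convexified perturbations.} Let $\phi\in C(\partial\Om)$ be nonnegative near $K\cap\partial\Om$, and extend it to a positively $1$-homogeneous function. For small $t>0$ we have $\gamma-t\phi\ge\gamma/2$ everywhere and $\gamma-t\phi\le1$ on $K$. So the convex envelope $\gamma^t$ of $\gamma-t\phi$ belongs to $\mathcal G$. For $z\in\partial\Om$,
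$$\frac{1-\gamma^t(z)}t=\max\Big\{\sum_{i=1}^3\alpha_i\phi(z_i)-\frac1t\Big(\sum_{i=1}^3\alpha_i-1\Big)\ \Big|\ z=\sum_{i=1}^3\alpha_iz_i,\ \alpha_i\ge0,\ z_i\in\partial\Om\Big\}.$$
In every such decomposition $\sum\alpha_i\ge1$. Hence, for small $t$, the maximum lies between $\phi(z)$ and $\max_{\partial\Om}|\phi|$. By compactness it converges, as $t\to0$, to the maximum $\hat\phi(z)$ over the decompositions with $\sum\alpha_i=1$.

Thus $\hat\phi=\phi$ on $E(\Om)$, and on each side $S$ the function $\hat\phi$ is the least concave majorant of $\phi|_S$. By \eqref{eq:vi} and dominated convergence,
\begin{equation}\label{eq:vi2}
\int_{\partial\Om}(1-q^2)\,\hat\phi\,d\sigma\ge0.
\end{equation}

\textit{Step 3: choice of $\phi$.} Let $Z\subset E(\Om)$ be compact and contain no endpoint of a side. Set $\phi_n=(1-n\operatorname{dist}(\cdot,Z))_+$. On any fixed side, $\phi_n$ vanishes for large $n$, so $\widehat{\pm\phi_n}\to\pm\mathbf 1_Z$ pointwise and boundedly. We may always use $\phi_n$ in \eqref{eq:vi2}, and we may use $-\phi_n$ for large $n$ if $Z\cap K=\emptyset$. This proves (C1).

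On a side $S$, the density $z\cdot\nu$ is a positive constant. If $\phi\ge0$ is continuous and concave on $S$ and vanishes at its ends, we extend it by zero, and then $\hat\phi=\phi$. This proves (C2) for such functions, and the general case follows by monotone approximation.

Finally, let $\phi$ be as in (C3) and $\eta>0$. The support of $\psi=(\phi-\eta)_+$ is disjoint from $K$. Extend $\psi$ to uniformly bounded continuous functions $\psi_n\ge0$ on $\partial\Om$, supported within distance $1/n$ of that support. Then $\widehat{-\psi_n}=-\psi$ on $S$, and $-\psi_n\le\widehat{-\psi_n}\le0$ elsewhere. Letting $n\to\infty$ and then $\eta\to0$ in \eqref{eq:vi2} gives (C3).
\end{proof}

\begin{lemma}\label{lem:side}
Let $(\Om,u)$ be critical for $K$, and let $S=[z_0,z_1]$ be a side with $z_1\notin K$. Then $z_0\in K$, and there is $z_*\in(z_0,z_1)$ such that $q<1$ on $(z_0,z_*)$ and $q>1$ on $(z_*,z_1)$.
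\end{lemma}
\begin{proof}
By Lemma \ref{lem:q}, the set $\{z\in(z_0,z_1)\ |\ q(z)\ge1\}$ is a relatively closed interval. It accumulates at $z_1$, by (C3) with $\phi=(\eta-|z-z_1|)_+$ and $\eta$ small. It is not all of $(z_0,z_1)$, since (C2) with $\phi=1$ would then force $q\equiv1$. So it has the form $[z_*,z_1)$. It does not accumulate at $z_0$, and therefore $z_0\in K$. On $(z_*,z_1)$ the function $\log q$ is concave, nonnegative and not identically zero, hence positive.
\end{proof}

Let $s=|z-z_0|$. If $q$ has this sign pattern and $\phi/s$ is nonincreasing in $s$, then $1-q^2$ and $\phi-\frac{\phi(z_*)}{s(z_*)}s$ have a nonnegative product. Hence
\begin{equation}\label{eq:cross}
\int_S(1-q^2)\phi\,ds\ \ge\ \frac{\phi(z_*)}{s(z_*)}\int_S(1-q^2)\,s\,ds.
\end{equation}
The reverse inequality holds if $\phi/s$ is nondecreasing.

\subsection{A comparison lemma}

The next lemma is the heart of the proof.

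\begin{lemma}\label{lem:nodal}
Let $(\Om_1,u_1)$ and $(\Om_2,u_2)$ be critical for $K$, with $\lambda_1(\Om_1)=\lambda_1(\Om_2)$. Then every component of $\{u_1>u_2\}$ meets every common axis of symmetry of $\Om_1$ and $\Om_2$.
\end{lemma}
\begin{proof}
Let the axis be $\{x=0\}$, so that $u_1,u_2$ are even in $x$. Assume by contradiction that a component $W$ lies in $\{x>0\}$.

\textit{Step 1: the set $W$ in level set coordinates.} For $y\in\R$ and $t\ge0$, let $X_i(y,t)$ be half the length of $\{x\ |\ u_i(x,y)>t\}$. On $\{t>0\}$ the function $X_i$ is continuous, and where it is positive it is smooth and satisfies \eqref{eq:field}. As $t\to0$, it increases to $h_i(y):=X_i(y,0)$. The function $h_i$ is positive and concave on the projection $Y_i$ of $\Om_i$ on the axis, and it vanishes elsewhere.

Put $\xi=X_1-X_2$. When $\xi(y,t)>0$, the segment
$$L(y,t):=[X_2(y,t),X_1(y,t))\times\{y\}$$
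consists of points where $u_2\le t<u_1$. It is therefore either contained in $W$ or disjoint from $W$. Define
$$\zeta(y,t):=\begin{cases}\xi(y,t)&\text{if $\xi(y,t)>0$ and $L(y,t)\subset W$,}\\0&\text{otherwise.}\end{cases}$$
The components of $\{u_1>u_2\}$ are open, and the midpoint of $L(y,t)$ depends continuously on $y,X_1,X_2$. Together with $0\le\zeta\le\xi_+$, this shows that $\zeta$ is continuous on $\{t>0\}$, and that $\zeta(y,t)\to\zeta_0(y):=\zeta(y,0)$ as $t\to0$ for every $y$.

The set $\Sigma:=\{t>0,\ \zeta>0\}$ is open and bounded. It is nonempty: take $(x,y)\in W$ and $u_2(x,y)<t<u_1(x,y)$. Since $W$ does not meet the axis, we have
$$X_1>X_2>0\qquad\text{wherever }\zeta>0.$$
In particular, $I:=\{\zeta_0>0\}$ is contained in $Y_1\cap Y_2$.

\textit{Step 2: an integral inequality.} On $\Sigma$, set $\mathbf b=(b_1,b_2):=\nabla F(\nabla X_1)-\nabla F(\nabla X_2)$. By \eqref{eq:field}, this field is bounded, and it is divergence free because the two eigenvalues agree. By strict convexity, $\mathbf b\cdot\nabla\zeta>0$ wherever $\nabla\zeta\ne0$.

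For $\eta,\tau>0$, the set $\{\zeta\ge\eta,\ t\ge\tau\}$ is a compact subset of $\Sigma$. The divergence theorem gives
$$\int_{\{\zeta>\eta,\ t>\tau\}}\mathbf b\cdot\nabla\zeta\,dy\,dt=-\int b_2(y,\tau)\,(\zeta(y,\tau)-\eta)_+\,dy.$$
Write $q_i(y)$ for the boundary value of $|\nabla u_i|$ at $(h_i(y),y)$. For almost every $y\in I$, $b_2(y,\tau)\to q_1^2(y)-q_2^2(y)$ as $\tau\to0$. We let $\eta\to0$ and then $\tau\to0$, using monotone convergence on the left and dominated convergence on the right. This yields
\begin{equation}\label{eq:key}
\int_I(q_2^2-q_1^2)\,\zeta_0\,dy=\int_\Sigma\mathbf b\cdot\nabla\zeta>0.
\end{equation}
The inequality is strict because otherwise $\zeta$ would be locally constant on $\Sigma$. Some positive level set of $\zeta$ would then be nonempty, bounded, open and closed in $\{t>0\}$.

We will contradict \eqref{eq:key} by proving that
\begin{equation}\label{eq:two}
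\int_I(1-q_1^2)\,\zeta_0\,dy\ \le\ 0\ \le\ \int_I(1-q_2^2)\,\zeta_0\,dy.
\end{equation}
We need the following observation.
\begin{itemize}
\item[$(*)$] If $I'\subset Y_1$ is an interval and $(h_1(y),y)\notin\overline{\Om_2}$ for all $y\in I'$, then either $I'\subset I$ or $I'\cap I=\emptyset$.
\end{itemize}
Indeed, a small disk around such a point intersects $\Om_1$ in a connected subset of $\{u_1>u_2\}$, and this subset meets $L(y',0)$ for all $y'$ near $y$. So membership in $I$ is locally constant on $I'$.

We split each integral in \eqref{eq:two} into the contribution of the extreme points and those of the nonhorizontal sides $S\subset\{x\ge0\}$. For such a side, let $Y_S$ be the projection of its relative interior on the axis. On $S$, the coordinate $y$ is an affine function of arclength. Only sides with $Y_S\cap I\neq\emptyset$ contribute.

\textit{Step 3: the first inequality in \eqref{eq:two}.} For $y\in I$ the point $(h_1(y),y)$ is outside $\overline{\Om_2}$, hence outside $K$. By (C1), the extreme points of $\overline{\Om_1}$ contribute zero.

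Let $S$ be a contributing side of $\Om_1$. By Lemma \ref{lem:side}, one of its endpoints lies in $K\subset\overline{\Om_2}$, so $S\setminus\overline{\Om_2}$ is connected. By $(*)$, the part of $Y_S$ corresponding to $S\setminus\overline{\Om_2}$ equals $Y_S\cap I$, and so lies in $Y_2$. The rest of $Y_S$ lies in $\overline{Y_2}$. Since $Y_S$ is open, it is contained in $Y_2$.

On $Y_S$ we therefore have $\zeta_0=(h_1-h_2)_+$, with $h_1$ affine and $h_2$ concave. This function is convex, and its continuous extension to $S$ vanishes on $S\cap\overline{\Om_2}\supset S\cap K$. By (C3), the contribution of $S$ is nonpositive.

\textit{Step 4: the second inequality in \eqref{eq:two}.} By (C1), the contribution of the extreme points of $\overline{\Om_2}$ is nonnegative.

Let $S=[z_0,z_1]$ be a contributing side of $\Om_2$. The set $I'=\{y\in Y_S\ |\ h_1>h_2\}$ is the projection of $(z_0,z_1)\cap\Om_1$, so it is an interval. By $(*)$, $I'=Y_S\cap I$. Hence $\zeta_0=h_1-h_2$ is positive and concave on $I'$, and $\zeta_0=0$ on $Y_S\setminus I'$.

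If both endpoints of $S$ are in $\overline{\Om_1}$, then $I'=Y_S$, and the contribution of $S$ is nonnegative by (C2). Otherwise, say $z_1\notin\overline{\Om_1}$. Then $z_1\notin K$, so Lemma \ref{lem:side} applies and $z_0\in K\subset\overline{\Om_1}$. The interval $I'$ thus begins at the ordinate of $z_0$. With $s=|z-z_0|$, concavity shows that $\zeta_0/s$ is nonincreasing on $I'$, and hence on all of $Y_S$. By \eqref{eq:cross}, and by (C2) with $\phi=s$, the contribution of $S$ is again nonnegative.

This proves \eqref{eq:two}, which contradicts \eqref{eq:key}.
\end{proof}

\subsection{The uniqueness result}

\begin{proposition}\label{prop:unique}
Let $(\Om_1,u_1)$ and $(\Om_2,u_2)$ be critical for $K$. If $\Om_1$ and $\Om_2$ are $G$-invariant and have the same first eigenvalue, then $\Om_1=\Om_2$.
\end{proposition}
\begin{proof}
Otherwise, by strict monotonicity, there are points $p_1\in\Om_1\setminus\Om_2$ and $p_2\in\Om_2\setminus\Om_1$. Neither is the origin. Let $W_1$ be the component of $\{u_1>u_2\}$ containing $p_1$, and $W_2$ the component of $\{u_2>u_1\}$ containing $p_2$. By Lemma \ref{lem:nodal}, each $W_i$ meets both axes. It is therefore invariant under both reflections, and hence under a nontrivial rotation $R\in G$.

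Join $p_i$ to $Rp_i$ by a path in the connected open set $W_i\setminus\{0\}$. The argument changes by a nonzero amount along this path. Its successive images under $R$ form a closed curve $\Gamma_i\subset W_i\subset\Om_i$ through $p_i$, with nonzero winding number around $0$. The curves $\Gamma_1$ and $\Gamma_2$ are disjoint.

By symmetry of the roles, we may assume that a point $z$ of $\Gamma_1\cup\Gamma_2$ closest to the origin lies on $\Gamma_1$. Then $[0,z]$ does not meet $\Gamma_2$. Neither does the ray $\{rp_1\ |\ r\ge1\}$, which lies outside $\Om_2$ by convexity. The union of $[0,z]$, $\Gamma_1$ and this ray connects $0$ to infinity in the complement of $\Gamma_2$. So $\Gamma_2$ has winding number zero around $0$, a contradiction.
\end{proof}

Any two solutions of \eqref{prob:obst} have the same eigenvalue. Lemmas \ref{lem:sym} and \ref{lem:crit} and Proposition \ref{prop:unique} thus prove the first assertion of Theorem \ref{th:obst}.

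\subsection{A centrally symmetric counterexample}

Let $K_\eps$ be the parallelogram with horizontal sides $[-1,2]\times\{\pi\eps/2\}$ and $[-2,1]\times\{-\pi\eps/2\}$. Take $m_\eps=A(K_\eps)+\pi\eps^3/2$, and let $\ell_\eps$ be the minimum in \eqref{prob:obst}.

If the solution $\Om$ is unique up to translations, then $-\Om=\Om+z$ for some $z$, and $\Om+z/2$ is a solution symmetric about $0$. Assume by contradiction that such symmetric solutions $\Om^\eps$ exist along a sequence $\eps\to0$.

Let $\C$ be the set of concave functions $\chi\ge0$ on $(-1,2)$ with $\int\chi\le1$. They are bounded by $1$, and $\C$ is compact for locally uniform convergence. Let $\Lambda(\chi)$ be the first Dirichlet eigenvalue of $-\frac{d^2}{dx^2}-\chi$ on $(-1,1)$, and let $\Lambda^*=\inf_\C\Lambda$. We write $\chi^e(x)=\frac12(\chi(x)+\chi(-x))$ for $|x|<1$.

\textit{\textbf{Upper bound:}} Let $\chi\in\C$ be Lipschitz and vanish at $-1$ and $2$. For small $\eps$, adding a cap of height $\pi\eps^3\chi(x)/2$ to the upper side of $K_\eps$ gives a convex set of area at most $m_\eps$. On $(-1,1)$ its slopes are $O(\eps^3)$, and $\pi^2/H^2=\eps^{-2}-\chi+O(\eps^2)$. Such functions $\chi$ are dense in $\C$, so \eqref{eq:up} gives
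$$\limsup_{\eps\to0}\,(\ell_\eps-\eps^{-2})\le\Lambda^*.$$

\textit{\textbf{Lower bound:}} Over $(-1,2)$, write the upper boundary of $\Om^\eps$ as $\pi\eps/2+\pi\eps^3\chi_\eps/4$. By symmetry, at most half of the added area lies above the upper side, so $\chi_\eps\in\C$. Along a subsequence, $\chi_\eps\to\chi\in\C$.

Let $H$ be the vertical chord length of $\Om^\eps$, and put $P_\eps=\pi^2/H^2-\eps^{-2}$. On $(-1,1)$ we have $H=\pi\eps(1+\eps^2\chi_\eps^e/2)$, so $P_\eps\ge-\chi_\eps^e$. Since $H$ is largest at $0$, $P_\eps\ge-1$ everywhere. The concave functions $H/(\pi\eps)$ converge to $\min(1,2-|x|)$ on $(-2,2)$. Hence $P_\eps\to+\infty$ uniformly on $\{|x|\ge1+\eta\}$ for every $\eta>0$.

By \eqref{eq:low}, the functions $\phi_u$ of the sets $\Om^\eps$ are bounded in $H^1(\R)$, and a subsequence converges in $L^2(\R)$ to an element of $H^1_0(-1,1)$. Passing to the limit in \eqref{eq:low}, we get $\Lambda(\chi^e)\le\Lambda^*$.

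\textit{\textbf{Contradiction:}} Let $\phi$ be the normalized ground state for $\chi^e$. It is even, so
$$\Lambda^*\ge\Lambda(\chi^e)=\int_{-1}^1(\phi'^2-\chi\phi^2)\ge\Lambda(\chi)\ge\Lambda^*.$$
Thus $\phi$ is also the ground state for $\chi$, which forces $\chi=\chi^e$ on $(-1,1)$. Moreover, $\chi$ maximizes $\int_{-1}^1\chi\phi^2$ over $\C$. In particular $\chi\not\equiv0$, so $\chi(-1^+)=\chi(1)>0$.

Replacing $\chi$ by $\min(\chi,(x+1)/\eta)$ lowers $\int\chi$ by at least $c\eta$. It lowers $\int\chi\phi^2$ by only $O(\eta^3)$, because $\phi(-1)=0$. Multiplying the new function by $1+c\eta$ gives, for small $\eta$, a strictly better element of $\C$. This contradiction completes the proof of Theorem \ref{th:obst}.\qed

\section{The lower boundary of the diagram}\label{s:diag}

\subsection{Proof of Theorem \ref{th:shape}}

\textit{\textbf{Uniqueness:}} Take $K=[T^-,T^+]$ and $m=1$. Every admissible set in \eqref{prob:obst} has diameter at least $\delta$, and $f$ is strictly increasing. So the solutions of \eqref{prob:obst} are exactly the solutions of \eqref{prob:diam} that have $K$ as a diameter. Theorem \ref{th:obst} gives uniqueness. By Lemmas \ref{lem:sym} and \ref{lem:crit}, the solution $\Om=\Om_\delta$ can be taken symmetric in both axes, with $(\Om,u)$ critical for $K$.

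\textit{\textbf{The four segments:}} We have $K\cap\partial\Om=\{T^\pm\}$, and these two points are extreme. By Lemma \ref{lem:side}, every side issues from one of them. By symmetry, there are either no sides or exactly four.

If there were none, then $q=1$ a.e. by (C1), and $(\Om,u)$ would be critical for the obstacle $\{0\}$. So is the centered disk with the same eigenvalue, once its eigenfunction is normalized. By Proposition \ref{prop:unique}, $\Om$ would be a disk, contrary to $\delta>\delta_0$.

There are thus four sides. Lemma \ref{lem:side} gives the sign pattern of $q-1$ on each of them. Conditions (C2) and (C3) with $\phi=s$ give $\int_S(1-q^2)s\,ds=0$.

\textit{\textbf{The two arcs:}} Let $z\ne T^\pm$ be an extreme point. Every neighborhood of $z$ contains a subset of $\partial\Om$ of positive length on which $q\ge1$. This follows from Lemma \ref{lem:side} if $z$ is an endpoint of a side, and from (C1) otherwise. By Lemma \ref{lem:q}, $z$ is not a corner.

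Hence $\partial\Om\setminus\{T^\pm\}$ is $C^1$, and $\Om$ is not a rhombus. The rest of the boundary consists of two nondegenerate strictly convex arcs, tangent to the sides, on which $q=1$ a.e.

Let $z$ be an interior point of an arc. Near $z$, the distribution $\Delta u+\lambda_1(\Om)u$ is the arclength measure on $\partial\Om$. As $r\to0$, any limit of the uniformly Lipschitz functions $u(z+r\,\cdot)/r$ is harmonic in the tangent half-plane, vanishes outside it, and has the arclength measure of the tangent line as its Laplacian. It is therefore linear in the half-plane, with slope $1$. So
$$u(z')=\big(\nu(z)\cdot(z-z')\big)_++o(|z'-z|),$$
and $u$ satisfies the free boundary condition $|\nabla u|=1$ in the viscosity sense.

For this one-phase problem, with a bounded continuous right-hand side, Lipschitz free boundaries are $C^{1,\alpha}$ by De Silva's theorem \cite{DS}. The standard bootstrap by Schauder estimates and the partial hodograph transform \cite{KN} then shows that the open arcs are analytic, with $u$ analytic up to them.

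To exclude circular arcs, we follow the argument of Henrot and Oudet \cite{HO} for the second eigenvalue. If an arc contained a piece of a circle with center $z_0$, uniqueness for the Cauchy problem would make $u$ radial about $z_0$ near that piece. By analyticity, the angular derivative of $u$ would vanish throughout $\Om$. Every circle with center $z_0$ that meets $\Om$ would then lie in $\Om$, and $\Om$ would be a disk.

\textit{\textbf{The converse:}} Let $\Om$ be as in the third assertion. Condition (C1) holds by assumption. On a side, $\phi/s$ is nonincreasing if $\phi\ge0$ is concave, and nondecreasing if $\phi$ is convex and vanishes at $s=0$. So \eqref{eq:cross} and its reverse give (C2) and (C3), and $(\Om,u)$ is critical for $K$.

Since $\lambda_1(\Om)\ge f(\delta)$, continuity provides $\delta'\ge\delta$ with $\delta'^2f(\delta')=\delta^2\lambda_1(\Om)$. The set $(\delta/\delta')\Om_{\delta'}$ has the same eigenvalue as $\Om$ and, with its rescaled eigenfunction, is critical for $K$. By Proposition \ref{prop:unique}, it equals $\Om$. Comparing areas gives $\delta'=\delta$.\qed

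\subsection{Proof of Theorem \ref{th:curve}}

\textit{\textbf{Continuity and differentiability:}} Let $\delta_n\to\delta$. Since $f$ is continuous, every Hausdorff limit point of $(\Om_{\delta_n})$ is a solution of \eqref{prob:diam} that is symmetric in both axes and has $[T^-,T^+]$ as a diameter. By uniqueness it is $\Om_\delta$. Hence $\delta\mapsto\Om_\delta$ is continuous, and so are
$$\alpha(\delta):=\int(\partial_xv_\delta)^2\qquad\text{and}\qquad\beta(\delta):=\int(\partial_yv_\delta)^2.$$

Let $\delta,\delta'\ge\delta_0$ and $r=\delta'/\delta$. The image of $\Om_\delta$ under $(x,y)\mapsto(rx,y/r)$ has unit area and diameter at least $\delta'$. Transporting $v_\delta$ to it gives $f(\delta')\le r^{-2}\alpha(\delta)+r^2\beta(\delta)$. Since $f=\alpha+\beta$, we get, locally uniformly,
$$f(\delta')-f(\delta)\le\frac{2(\beta-\alpha)(\delta)}{\delta}(\delta'-\delta)+O(|\delta'-\delta|^2).$$
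Exchanging $\delta$ and $\delta'$ and using the continuity of $\alpha$ and $\beta$, we obtain \eqref{eq:fprime} and $f\in C^1$.

\textit{\textbf{Large diameters:}} For $\Om_\delta$, the function $\phi=\phi_u$ in \eqref{eq:low} is even and nonincreasing in $|x|$. The rhombus of unit area with vertices $T^\pm$ has chord length $H_0=\frac2\delta(1-\frac{2|x|}\delta)$. By concavity, $H/H_0$ is nondecreasing in $|x|$. Since $\int H=\int H_0$, it follows that $\int H\phi^2\le\int H_0\phi^2$. The tangent line inequality $H^{-2}\ge\frac{\delta^2}4(3-\delta H)$ now gives
$$f(\delta)\ge\frac{\pi^2\delta^2}4+\int\big(\phi'^2+\pi^2\delta|x|\phi^2\big)\ge\frac{\pi^2\delta^2}4+\kappa(\pi^2\delta)^{2/3}.$$

For the upper bound we may take $\delta$ large and apply \eqref{eq:up} to the rhombus (thin rhombi are studied in detail in \cite{Fr}). We use the ground state of $-\frac{d^2}{dx^2}+\pi^2\delta|x|$, cut off to $[-1,1]$. It decays exponentially at the scale $\delta^{-1/3}$. On $[-1,1]$, the potential in \eqref{eq:up} is $\frac{\pi^2\delta^2}4+\pi^2\delta|x|+O(x^2+\delta^{-2})$. The total error is $O(\delta^{-2/3})$, which proves \eqref{eq:infty}.

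\textit{\textbf{Near the disk, lower bound:}} We use Fourier series, in the spirit of Fuglede \cite{Fu}, with the notation of Lemma \ref{lem:exp} in the appendix. Let $\delta=\delta_0(1+\eps)$. Dilate $\Om_\delta$ to the form $B^\varphi$ with $\int\varphi=0$. By symmetry, $\varphi=\sum a_k\cos k\theta$, where $k\ge2$ is even. Put $M=\|\varphi\|_\infty$. Then $M\to0$ by continuity, and $M\ge\eps$ because $A(B^\varphi)\ge\pi$.

The gauge $g=1/(1+\varphi)$ satisfies $g''\ge-g\ge-2$ and $\|g-1\|_\infty\le2M$. By Taylor's inequality $\|g'\|_\infty\le C\sqrt M$, and hence $\|\varphi'\|_\infty\le C\sqrt M$.

By the classical estimate for Lipschitz functions, the Fourier sum of order $N$ approximates $\varphi$ uniformly within $C\sqrt M(\log N)/N$. For $N=\lceil M^{-1/2}\log^2(1/M)\rceil$ this error is $o(M)$. The Cauchy--Schwarz inequality gives
$$(1-o(1))M^2\le\Big(\sum_kc_ka_k^2\Big)\sum_{\substack{2\le k\le N\\k\text{ even}}}\frac1{c_k}=\Big(\sum_kc_ka_k^2\Big)\Big(\frac14+o(1)\Big)\log\frac1M.$$
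The remainder in Lemma \ref{lem:exp} is $o(\sum c_ka_k^2)$, and $M^2/\log(1/M)$ increases with $M$. This proves the lower bound in \eqref{eq:disk}.

\textit{\textbf{Near the disk, upper bound:}} Let $\rho^2=1-\sqrt\eps$ and $L=\frac14\log(1/\eps)$, and set
$$\varphi(\theta)=\frac{\eps+\eps^2}{L}\sum_{\substack{k\ge2\\k\text{ even}}}\frac{\rho^k}k\cos k\theta.$$
Then $\varphi(0)=\varphi(\pi)=\eps+\eps^2$ and $\|\varphi\|_{C^2}=O(1/L)$. For small $\eps$, the set $B^\varphi$ is therefore convex. Its area is $\pi+o(\eps^2)$, so $d(B^\varphi)/\sqrt{A(B^\varphi)}\ge\delta$. By the monotonicity of $f$ and Lemma \ref{lem:exp},
$$\frac{f(\delta)}{\pi j^2}-1\le(1+o(1))\frac{\eps^2}{L^2}\sum_{\substack{k\ge2\\k\text{ even}}}\frac{c_k\rho^{2k}}{k^2}=(1+o(1))\frac{\eps^2}L.$$
This completes the proof.\qed

\begin{remark}
The 2-cap bodies are not even asymptotically optimal near the disk. The convex hull of the unit disk and the points $(\pm(1+\eps),0)$ has the form $B^\varphi$ and has area $\pi+O(\eps^{3/2})$. The function $\varphi$ is $\pi$-periodic, has slope $O(\sqrt\eps)$, vanishes outside two arcs of length $O(\sqrt\eps)$, and exceeds $\eps/2$ on an arc of length $c\sqrt\eps$. Its squared $H^{1/2}$ seminorm is thus at least $c\eps^2$. By Lemma \ref{lem:exp} and \eqref{eq:disk}, its deficit $A\lambda_1-\pi j^2$ exceeds the optimal one by a factor of at least $c\log(1/\eps)$.
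\end{remark}

\subsection{Conclusion}

The lower boundary of $\D$ is traced by a single continuous family of shapes, characterized by the conditions of Theorem \ref{th:shape}. Our method leaves two questions open. We do not know whether one axis of symmetry is enough in Theorem \ref{th:obst}. We also do not know whether \eqref{prob:diam} has a unique solution in higher dimensions, since the topological argument of Proposition \ref{prop:unique} is planar.

\section*{Appendix: Expansion of the eigenvalue near the disk}

For a small Lipschitz function $\varphi=a_0+\sum_{k\ge1}(a_k\cos k\theta+b_k\sin k\theta)$, let $B^\varphi=\{r<1+\varphi(\theta)\}$. Set
$$c_k:=1+\frac{jJ_k'(j)}{J_k(j)}.$$
We have $c_1=0$ and $c_k/k\to1$. For $k\ge2$ we have $c_k>0$, because $J_1,J_k>0$ on $(0,j]$ and
$$j\,(J_k'J_1-J_1'J_k)(j)=(k^2-1)\int_0^jJ_kJ_1\,\frac{dr}r.$$
The quadratic term below is Rayleigh's classical second variation, see \cite{PS,R}. We only need to justify the form of the remainder.

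\begin{lemma}\label{lem:exp}
For $\|\varphi\|_{W^{1,\infty}}$ small,
$$\frac{A(B^\varphi)\lambda_1(B^\varphi)}{\pi j^2}=1+\sum_{k\ge2}c_k(a_k^2+b_k^2)+O\big(\|\varphi\|_{W^{1,\infty}}\|\varphi\|_{H^{1/2}}^2\big).$$
\end{lemma}
\begin{proof}
Extend $\varphi(\theta)(\cos\theta,\sin\theta)$ to a vector field $V$ on the unit disk $B$, by mollifying in $\theta$ at scale $1-r$ and cutting off near the origin. This standard extension is linear and satisfies
$$\eta:=\|DV\|_\infty\le C\|\varphi\|_{W^{1,\infty}},\qquad\omega:=\|DV\|_2\le C\|\varphi\|_{H^{1/2}}.$$
The map $\mathrm{id}+V$ is bi-Lipschitz from $B$ onto $B^\varphi$. The pulled back eigenfunction $w$ solves $-\operatorname{div}(Q\nabla w)=\lambda pw$. Here $\lambda=\lambda_1(B^\varphi)$, and $Q$ and $p$ are analytic functions of $DV$, equal to $\mathrm{Id}$ and $1$ when $DV=0$.

Let $u_0$ be the $L^2$-normalized eigenfunction of $B$, and normalize $w=u_0+\tilde w$ with $\tilde w\perp u_0$. Since $j^2$ is simple, $|\lambda-j^2|+\|\tilde w\|_{H^1}=O(\eta)$. We have
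\begin{gather*}
(\lambda-j^2)\int_Bpwu_0=\int_B\big((Q-\mathrm{Id})\nabla w\cdot\nabla u_0-j^2(p-1)wu_0\big),\\
(-\Delta-j^2)\tilde w=\operatorname{div}\big((Q-\mathrm{Id})\nabla w\big)+(\lambda p-j^2)w.
\end{gather*}
As $u_0$ and $\nabla u_0$ are bounded, the first identity gives $\lambda-j^2=O(\omega)$. The second then gives $\|\tilde w\|_{H^1}=O(\omega)$, because $-\Delta-j^2$ is coercive on the orthogonal complement of $u_0$.

Let $\dot\lambda$ and $\dot w$ solve the linearizations of these two identities. They are linear in $V$ and of size $O(\omega)$. Subtracting, we get
$$|\lambda-j^2-\dot\lambda|+\|\tilde w-\dot w\|_{H^1}=O(\eta\omega).$$
Insert this in the first identity and expand $Q$ and $p$ to second order. Since $\int|DV|^3\le\eta\omega^2$ and $\omega\le C\eta$, the eigenvalue differs from its second order Taylor polynomial in $V$ by $O(\eta\omega^2)$.

This polynomial is continuous in $\varphi$ for the $H^{1/2}$ norm, so it is determined by its values on trigonometric polynomials, where Rayleigh's formula applies. Multiplying by $A(B^\varphi)=\pi+\int\varphi+\frac12\int\varphi^2$ gives the result.
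\end{proof}

\begin{thebibliography}{99}
\bibitem{AF} P. Antunes and P. Freitas. New bounds for the principal Dirichlet eigenvalue of planar regions. \emph{Experiment. Math.} 15 (2006), 333--342.
\bibitem{BP} M. Biskup and E. B. Procaccia. Shapes of drums with lowest base frequency under non-isotropic perimeter constraints. arXiv:1603.03871.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{BDV} L. Brasco, G. De Philippis and B. Velichkov. Faber--Krahn inequalities in sharp quantitative form. \emph{Duke Math. J.} 164 (2015), 1777--1831.
\bibitem{BBV} D. Bucur, G. Buttazzo and B. Velichkov. Shape optimization problems with internal constraint. arXiv:1109.2413.
\bibitem{DHP} A. Delyon, A. Henrot and Y. Privat. The missing $(A,D,r)$ diagram. \emph{Ann. Inst. Fourier} 72 (2022), 1941--1992.
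\bibitem{DS} D. De Silva. Free boundary regularity for a problem with right hand side. \emph{Interfaces Free Bound.} 13 (2011), 223--238.
\bibitem{Fa} Z. Fattah. Blaschke--Santal\'o diagram for the volume, the diameter, and the Cheeger constant. arXiv:2609.00337.
\bibitem{Fr} P. Freitas. Precise bounds and asymptotics for the first Dirichlet eigenvalue of triangles and rhombi. \emph{J. Funct. Anal.} 251 (2007), 376--398.
\bibitem{F} I. Ftouhi. Improved description of Blaschke--Santal\'o diagrams via numerical shape optimization. arXiv:2501.01228.
\bibitem{FL} I. Ftouhi and J. Lamboley. Blaschke--Santal\'o diagram for volume, perimeter, and first Dirichlet eigenvalue. \emph{SIAM J. Math. Anal.} 53 (2021), 1670--1710.
\bibitem{Fu} B. Fuglede. Stability in the isoperimetric problem for convex or nearly spherical domains in $\R^n$. \emph{Trans. Amer. Math. Soc.} 314 (1989), 619--638.
\bibitem{GM} M. Gallo and R. Moraschi. Lindqvist's conjecture for the first eigenfunction in the plane. arXiv:2612.50898.
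\bibitem{G} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{HO} A. Henrot and \'E. Oudet. Minimizing the second eigenvalue of the Laplace operator with Dirichlet boundary conditions. \emph{Arch. Ration. Mech. Anal.} 169 (2003), 73--87.
\bibitem{HP} A. Henrot and M. Pierre. \emph{Shape Variation and Optimization}. European Mathematical Society, 2018.
\bibitem{KN} D. Kinderlehrer and L. Nirenberg. Regularity in free boundary problems. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 4 (1977), 373--391.
\bibitem{LNP} J. Lamboley, A. Novruzi and M. Pierre. Regularity and singularities of optimal convex shapes in the plane. \emph{Arch. Ration. Mech. Anal.} 205 (2012), 311--343.
\bibitem{M} A. Melas. The stability of some eigenvalue estimates. \emph{J. Differential Geom.} 36 (1992), 19--33.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Isoperimetric Inequalities in Mathematical Physics}. Princeton University Press, 1951.
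\bibitem{R} Lord Rayleigh. \emph{The Theory of Sound}, Vol. I, second edition. Macmillan, 1894.
\end{thebibliography}

\end{document}
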